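# Sharp sample sizes for the effective dose curve in sequential quantal bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the binary response model with sequentially chosen doses we ask how many subjects are needed to determine all effective doses $\mathrm{ED}_\alpha$ simultaneously. The permitted error is $\varepsilon$ in the level $\alpha$ and $\delta=o(\varepsilon)$ in the dose, and confidence $1-\gamma$ must be guaranteed for every nondecreasing dose response curve $p$. Let $\varepsilon,\gamma\to0$ at any relative speed, with $\varepsilon\log(1/\delta)\to0$. At every curve with a Hölder continuous derivative the smallest possible expected sample size is
$$\Big\{\int_{p(0)}^{p(1)}6\alpha(1-\alpha)\,d\alpha+o(1)\Big\}\frac{\log(1/\gamma)}{\varepsilon^3},$$
and one procedure attains it at all these curves. There is no multiplicity factor $\log(1/\varepsilon)$, although this factor is unavoidable at every nonconstant such curve if the doses do not depend on the responses. We also show that the minimax expected sample size over all nondecreasing curves has order $\varepsilon^{-3}\{\log\frac1{\varepsilon\gamma}+\frac16\log\frac\varepsilon\delta\}$. It is asymptotically equal to this expression whenever one of the two terms dominates.

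AMS Subject Classification: 62G15, 62L05, 62P10

Keywords and Phrases: Binary response model, effective dose, monotone rearrangement, sequential design, simultaneous confidence, noisy binary search

## 1 Introduction

In a quantal bioassay the $i$th subject receives a dose $x_i\in[0,1]$, which may depend on the earlier outcomes, and gives a binary response with
$$P(Y_i=1\mid x_1,Y_1,\dots,x_{i-1},Y_{i-1},x_i)=p(x_i).\tag{1.1}$$
The dose response curve $p$ belongs to the class $\mathcal P$ of nondecreasing functions from $[0,1]$ to $[0,1]$. Dette, Neumeyer and Pilz (2005) based the estimation of its inverse on the representation
$$\mathrm{ED}_\alpha=\int_0^1 I\{p(x)\le\alpha\}\,dx,\qquad\alpha\in\mathbb R.\tag{1.2}$$
Inserting any estimate of $p$ gives a monotone estimate of the whole effective dose curve. Like Müller and Schmitt (1988), they obtained asymptotic normality at a fixed level, for a given design and a twice differentiable curve. This leaves the planning question open: how many subjects are needed, and at which doses, if the whole curve is to be reliable under monotonicity alone?

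For a given design, confidence bands that are valid under monotonicity have width of order $(\log n/n)^{1/3}$ at regular curves. Dümbgen (2003) proved sharp optimality of such bands in the white noise model, and Dimitriadis, Dümbgen, Henzi, Puke and Ziegel (2023) treated binary responses.

For sequential designs the sharp results concern a single level or a fixed finite set of doses. Locating one level is the problem of noisy binary search [see Burnashev and Zigangirov (1974), Karp and Kleinberg (2007), and for the sharp constant Gretta and Price (2024)]. With a fixed finite set of doses, the optimal sample size for $\gamma\to0$ solves a max–min problem [see Chernoff (1959), Garivier, Ménard and Rossi (2017) or Degenne and Koolen (2019)]. For learning a whole distribution function from threshold queries, Meister and Nietert (2021) and Okoroafor, Gupta, Kleinberg and Goh (2023) gave bounds which identify the power $\varepsilon^{-3}$ up to logarithmic factors.

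In this paper we determine the optimal sample size for the whole curve, including its constant, among all sequential designs. At a smooth curve rising from 0 to 1 it is asymptotically $\varepsilon^{-3}\log(1/\gamma)$. This is the quantal counterpart of the sample size $\frac12\varepsilon^{-2}\log(2/\gamma)$ given by the Dvoretzky–Kiefer–Wolfowitz inequality when tolerances are observed directly [see Massart (1990)]. In particular, at smooth curves sequential dosing removes the logarithm from the rate $(\log n/n)^{1/3}$, while the guarantee remains valid on all of $\mathcal P$. The logarithm returns in the worst case, for which we find the order and, in two regimes, the constant.

The results are stated in Section 2 and the optimal procedure is described in Section 3. The proofs are in the appendix.

## 2 The optimal sample size

A *procedure* consists of a possibly randomized rule for choosing the doses, an almost surely finite stopping time $N$, and a nondecreasing right continuous estimate $\alpha\mapsto\widehat{\mathrm{ED}}_\alpha$. The estimate is *accurate* for $p$ if
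$$\mathrm{ED}_{\alpha-\varepsilon}-\delta\le\widehat{\mathrm{ED}}_\alpha\le\mathrm{ED}_{\alpha+\varepsilon}+\delta\qquad\text{for all }\alpha\in[0,1].\tag{2.1}$$
The procedure is *valid* if (2.1) has probability at least $1-\gamma$ for every $p\in\mathcal P$.

Condition (2.1) describes a Lévy neighbourhood with separate tolerances on the two axes. A positive $\delta$ is needed because $p$ may jump. If $p$ has Lipschitz constant $K$, then (2.1) implies $|p(\widehat{\mathrm{ED}}_\alpha)-\alpha|\le\varepsilon+K\delta$ for all $\alpha\in[p(0),p(1)]$.

Throughout, $\varepsilon\to0$, while $\delta$ and $\gamma$ depend on $\varepsilon$ and $0<\delta=o(\varepsilon)$. Put $v(\alpha)=\alpha(1-\alpha)$ and
$$\Gamma(p)=6\int_0^1v(p(x))\,p'(x)\,dx,\tag{2.2}$$
where $p'$ exists almost everywhere. We have $\Gamma(p)\le1$, and $\Gamma(p)=6\int_{p(0)}^{p(1)}v(\alpha)d\alpha$ if $p$ is absolutely continuous. We call $p\in\mathcal P$ *smooth* if it has a derivative which is Hölder continuous on $[0,1]$ with some positive exponent.

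**Theorem 2.1.** *Let $\gamma\to0$.*

*(a) Every valid procedure satisfies, for every $p\in\mathcal P$,*
$$E_pN\ge\{\Gamma(p)+o(1)\}\,\varepsilon^{-3}\log(1/\gamma).\tag{2.3}$$

*(b) If $\varepsilon\log(1/\delta)\to0$, there is a valid procedure, not depending on $p$, which gives equality in (2.3) for every smooth $p$.*

The next theorem shows that adapting the doses changes the rate.

**Theorem 2.2.** *Let $\gamma\in(0,1/4]$ be fixed.*

*(a) If $\varepsilon\log(1/\delta)\to0$, there is a valid procedure with $E_pN=O(\varepsilon^{-3})$ for every smooth $p$.*

*(b) If $p\in\mathcal P$ and $\Gamma(p)>0$, there is a constant $c>0$ such that, for small $\varepsilon$, every valid procedure has $E_pN\ge c\,\varepsilon^{-3}$. If the dose sequence is fixed or randomized in advance, then $E_pN\ge c\,\varepsilon^{-3}\log(1/\varepsilon)$ for every stopping rule.*

For the worst case let $N^*=\inf\sup_{p\in\mathcal P}E_pN$, where the infimum extends over all valid procedures, and define
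$$\Lambda_1=\log\frac1{\varepsilon\gamma},\qquad\Lambda_2=\log\frac\varepsilon\delta .$$

**Theorem 2.3.** *Let $\gamma\to0$. With an absolute constant $C$,*
$$(1+o(1))\max\{\Lambda_1,\Lambda_2/6\}\le\varepsilon^3N^*\le C(\Lambda_1+\Lambda_2).\tag{2.4}$$
*Moreover,*
$$N^*\sim\frac{\Lambda_1}{\varepsilon^3}\quad\text{if }\Lambda_2/\Lambda_1\to0,\qquad N^*\sim\frac{\Lambda_2}{6\varepsilon^3}\quad\text{if }\Lambda_2/\Lambda_1\to\infty.\tag{2.5}$$

The constant (2.2) has a simple explanation. Suppose that the levels $p(x_i)$ are evenly spread near $\alpha$ with density $\rho$. The closest monotone curve which exceeds $p$ by $\varepsilon$ at the dose $\mathrm{ED}_\alpha$ jumps there and stays flat until it meets $p$. Its Kullback–Leibler distance is about $\rho\varepsilon^3/(6v(\alpha))$, and this has to reach $\log(1/\gamma)$.

However, the experimenter may group the doses, and may shift the estimate towards the side on which the evidence is weak. The following lemma shows that these devices cannot help, because there is a level at which the evidence is weak on both sides at once.

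**Lemma 2.4.** *Let $\rho>0$ and let $\mu$ be a measure on $[0,B]$ with total mass less than $\rho(B-4)$. There is a point $s\in[2,B-2]$ such that for $k=1,2$, all $r\in[0,2]$, and both $D=[s,s+r]$ and $D=[s-r,s]$,*
$$\int_D(r-|y-s|)^k\,d\mu(y)\le\frac{\rho\,r^{k+1}}{k+1}.$$

**Remark 2.5.** The proof of (2.3) bounds the sample size in each interval of levels separately. Hence, at a nonconstant smooth curve, every procedure attaining (2.3) distributes the levels $p(x_i)$, in expectation and in the limit, with density proportional to $\alpha(1-\alpha)$ on $[p(0),p(1)]$. For strictly increasing $p$ the optimal design density is therefore proportional to $p(1-p)p'$.

**Remark 2.6.** The term $\Lambda_2$ is the cost of locating jumps. We do not determine the constant in Theorem 2.3 when $\Lambda_1$ and $\Lambda_2$ have the same order, nor the constant for fixed $\gamma$. The results are asymptotic, and the procedures below are not tuned for small samples.

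## 3 An asymptotically optimal procedure

The procedure computes the estimate (1.2) from a small pilot sample and uses almost all subjects to verify it. Let $B\ge50$ be an integer, $\eta=1/B$ and $\varepsilon'=(1-5\eta)\varepsilon$. From now on $C$ denotes absolute constants and $C_\eta$ constants depending only on $\eta$. We assume that $\varepsilon$ is small in terms of $\eta$.

We first describe a *check* with parameter $\Lambda\ge1$. Its input consists of a level $\tau\in[0,1]$, doses $z_0<\dots<z_r$ with $r\le3B^2$, and proposed values $y_0\le\dots\le y_r$ in $[0,1]\cap[\tau-\varepsilon,\tau+(B+1)\varepsilon]$. Put $J_0=J_{r+1}=\varepsilon'$ and $J_i=\min\{y_i-y_{i-1},\varepsilon'\}$ for $1\le i\le r$. At dose $z_i$ we treat
$$n_i=\Big\lceil\rho\,\frac{J_i+J_{i+1}}2\Big\rceil,\qquad\rho=\frac{6\{v(\tau)+\eta\}\Lambda}{(1-11\eta)^2\varepsilon'^3}\tag{3.1}$$
new subjects, with mean response $\bar Y_i$. For each $j$ let $c_{ij}=(\varepsilon'-|y_i-y_j|)_+$. The check *passes* if, for all $j$,
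$$\sum_{i\ge j}n_ic_{ij}(\bar Y_i-y_i)\le11\eta\sum_{i\ge j}n_ic_{ij}^2,\qquad\sum_{i\le j}n_ic_{ij}(y_i-\bar Y_i)\le11\eta\sum_{i\le j}n_ic_{ij}^2.\tag{3.2}$$

**Lemma 3.1.** *The check uses at most $\{6v(\tau)+C\eta\}B\Lambda/\varepsilon^2$ subjects. Let $p\in\mathcal P$ and $\Delta=\max_j|p(z_j)-y_j|$. If $\Delta>\varepsilon'$, the check passes with probability at most $e^{-\Lambda}$. If $\Delta\le\eta\varepsilon$, it fails with probability at most $C_\eta/\Lambda$.*

Choose $\Lambda_\eta\ge1/\eta$ so large that the last bound is at most $\eta$ for $\Lambda\ge\Lambda_\eta$. Put $\Lambda=\max\{\log(1/\gamma),\Lambda_\eta\}$ and $\ell=\log(1/\varepsilon)$.

1. *Pilot.* Treat $\lceil4\ell^3/\varepsilon^2\rceil$ subjects at each of $\lceil1/(\varepsilon\ell^4)\rceil+1$ equidistant doses, including 0 and 1. Sort the observed proportions and interpolate them linearly to obtain $\tilde p$.

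2. *Verification.* Place knots at 0, at 1, and wherever $\tilde p-\tilde p(0)$ first reaches a multiple of $\eta\varepsilon$. Divide them into blocks of $B^2$ consecutive knots, the last block being possibly shorter. In each block check the values of $\tilde p$, with $\tau$ the smallest of them. Repeat with new subjects until the check passes, using the parameter $\Lambda+k+1$ in the $k$th attempt. When all blocks have passed, report $\widehat{\mathrm{ED}}_\alpha=\int_0^1I\{\tilde p(x)\le\alpha\}dx$.

3. *Fallback.* If the next check would bring the number of subjects in step 2 above $2\Lambda/\varepsilon^3$, discard all data. Run a procedure with error probability at most $\gamma/2$ and expected sample size at most $C\varepsilon^{-3}\log(1/(\delta\gamma))$ on $\mathcal P$. One is constructed in Section 4.2.

No correction for the number of blocks is made. A wrong pilot is reported only if one particular wrong block passes, and a false alarm only causes a local repetition. The first fact is the intersection–union principle [see Berger (1982)]. Its combination with retesting is familiar from noisy computation and sparse recovery [see Feige, Raghavan, Peleg and Upfal (1994) or Malloy and Nowak (2014)].

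## 4 Appendix: proofs

We keep $\eta$ fixed and prove the bounds up to a term $C\eta$ in the leading constant. The theorems follow by letting $\eta\to0$, sufficiently slowly in the case of the upper bounds. We write $\mathrm{KL}(y,y')$ for the Kullback–Leibler distance between Bernoulli distributions.

### 4.1 Proof of Lemma 3.1

The sample size is at most $\rho(y_r-y_0+\varepsilon')+r+1\le\rho(B+3)\varepsilon+r+1$, which gives the first assertion. By symmetry it suffices to study the first inequality in (3.2) for a fixed $j$. Write it as $S\le11\eta V$.

Let $u_i=J_{j+1}+\dots+J_i$ for $j\le i\le r+1$. Then $c_{ij}=(\varepsilon'-u_i)_+$, $u_j=0$ and $u_{r+1}\ge\varepsilon'$. The trapezoidal rule with nodes $u_i$ overestimates the integral of the convex function $(\varepsilon'-u)_+^2$. Hence
$$V\ge\rho\varepsilon'^3/3=2\{v(\tau)+\eta\}\Lambda/(1-11\eta)^2.\tag{A.1}$$

Suppose $p(z_j)>y_j+\varepsilon'$. By monotonicity, $S$ is stochastically larger than it would be if all responses had success probability $y_j+\varepsilon'$. In that case $S$ has mean $V$ and variance $v(y_j+\varepsilon')V$, and its centred summands are bounded by $\varepsilon'$. Since $v(y_j+\varepsilon')+\varepsilon'/3\le v(\tau)+\eta$, Bernstein's inequality and (A.1) give
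$$P(S\le11\eta V)\le\exp\Big(-\frac{(1-11\eta)^2V}{2\{v(\tau)+\eta\}}\Big)\le e^{-\Lambda}.$$

Now suppose $\Delta\le\eta\varepsilon$. The sum of $(J_i+J_{i+1})/2$ over the indices $i\ge j$ with $c_{ij}>0$ is at most $2\varepsilon'$. Therefore
$$\sum_{i\ge j}n_ic_{ij}\le\varepsilon'(2\rho\varepsilon'+r+1)\le3\rho\varepsilon'^2\le9V/\varepsilon',$$
and $ES\le10\eta V$. As $\operatorname{Var}S\le V/4$, Chebyshev's inequality gives $P(S>11\eta V)\le1/(8\eta^3\Lambda)$. Summing over the $2(r+1)$ inequalities completes the proof. $\square$

### 4.2 Searching and surveying

The next lemma is a version, for the expected sample size, of the result of Gretta and Price (2024). We use their idea of screening the medians visited by a Bayesian search. A proof is included because we need uniformity in the level.

**Lemma 4.1.** *Let $z_0<\dots<z_b$ be doses, $\tau\in[0,1]$, $0<\beta\le1/2$, and let $a>0$ be small in terms of $\eta$. There is a search which, for every $p\in\mathcal P$, has expected sample size at most*
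$$a^{-2}\big[\{2v(\tau)+C\eta\}\log b+C_\eta\log(1/\beta)\big]$$
*and returns a gap $[z_{i-1},z_i]$ such that, with probability at least $1-\beta$,*
$$p(z_j)\le\tau+a\quad(0<j<i),\qquad p(z_j)\ge\tau-a\quad(i\le j<b).\tag{A.2}$$

*Proof.* Replace the responses at $z_0$ by 0 and those at $z_b$ by 1, and call the resulting success probabilities $\pi_0\le\dots\le\pi_b$. Gap $i$ is *good* if $\pi_{i-1}\le\tau+(1-\eta)a$ and $\pi_i\ge\tau-(1-\eta)a$. Fix $i^*$ with $\pi_{i^*-1}\le\tau\le\pi_{i^*}$. Put $\bar v=v(\tau)+\eta$, $a'=(1-\eta)^2a$ and $\lambda=a'/\bar v\le\eta$.

Start with weights $w_i=1/b$. In each step take a median $m$ of the weights. Put $s_i=1$ for $i<m$ and $s_i=-1$ for $i>m$, and choose $s_m\in[-1,1]$ such that $\sum s_iw_i=0$. Observe a response $Y$ at $z_m$ if $s_m\ge0$, and at $z_{m-1}$ otherwise. Multiply each $w_i$ by $1+\lambda s_i(Y-\tau)$. The weights still sum to one.

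Let $\pi$ be the success probability of $Y$ and $s=s_{i^*}$. By construction $s(\pi-\tau)\ge0$. If $m$ is not good, then $|s|=1$ and $|\pi-\tau|>(1-\eta)a$. We have $\log(1+u)\ge u-u^2/(2(1-\lambda))$ for $|u|\le\lambda$, and $E(Y-\tau)^2\le v(\tau)+|\pi-\tau|$. Hence the conditional mean increment of $\log w_{i^*}$ is at least
$$\lambda(1-\eta)|s||\pi-\tau|-\lambda^2\bar v/2\ \ge\ \lambda a'\big(\tfrac12-I\{m\text{ good}\}\big).\tag{A.3}$$

Put $\beta'=\beta/(4+\log b)$, $n_0=\lceil2(\eta a)^{-2}\log(1/\beta')\rceil$ and $\kappa=\eta/(2n_0)$. After each step, with probability $\kappa$, test gap $m$ with $n_0$ new responses at each end. Stop and return it if the left mean is at most $\tau+(1-\eta/2)a$ and the right mean is at least $\tau-(1-\eta/2)a$. By Hoeffding's inequality a test accepts a good gap with probability at least $1/2$, and a gap violating (A.2) with probability at most $\beta'$.

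Thus the expected number of steps with a good median is at most $2/\kappa$. Since $\log w_{i^*}$ can increase by at most $\log b$, optional stopping at truncated times in (A.3) shows that the number $T$ of steps satisfies
$$ET\le4/\kappa+2\bar v\,a'^{-2}\log b .$$
The expected number of tests is $\kappa ET\le4+\log b$, so the error probability is at most $\beta$. The expected sample size is at most $(1+\eta)ET$. This has the stated form, because $C_\eta\log(4+\log b)$ exceeds $\eta\log b$ by at most a constant depending on $\eta$. $\square$

Let $M=\lceil1/(2\delta)\rceil$ and consider the *ladder* of doses $t_k=(k-\frac12)/M$, $1\le k\le M$. Write $p_k=p(t_k)$. The number of $k$ with $p_k\le\alpha$ differs from $M\,\mathrm{ED}_\alpha$ by at most $1/2$. Consequently
$$\widehat{\mathrm{ED}}_\alpha=\frac1M\sum_{k=1}^MI\{\hat p_k\le\alpha\}\quad\text{is accurate if }\max_k|\hat p_k-p_k|\le\varepsilon.\tag{A.4}$$

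Let $\mathcal K$ be a set of consecutive ladder doses whose values $p_k$ are presumed to lie in an interval $I\subset[0,1]$. A *survey* of $\mathcal K$ with parameter $\beta$ proceeds as follows.

- Apply Lemma 4.1 to $\mathcal K$ with $a=\eta\varepsilon$, for every multiple $\tau$ of $\eta\varepsilon$ in $I$. The ends of $\mathcal K$ and of the returned gaps are the knots.
- Estimate $p$ at each knot to within $\eta\varepsilon$, with error probability $\beta$, by a sample mean.
- Sort these estimates and clip them to $I$. Let $\hat p_k$ be the value at the last knot not exceeding $t_k$.

Sorting does not increase the maximal distance to a nondecreasing vector [see Chernozhukov, Fernández-Val and Galichon (2009)].

Suppose that the presumption is true and no search or estimate errs. Let $t_k<t_{k'}$ be consecutive knots with $k'-k\ge2$. By (A.2), no multiple of $\eta\varepsilon$ lies in $(p_k+\eta\varepsilon,p_{k'}-\eta\varepsilon)$. Hence $p_{k'}-p_k\le3\eta\varepsilon$, and
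$$\hat p_{k'}-\hat p_k\le5\eta\varepsilon\quad\text{for all such pairs of knots.}\tag{A.5}$$
Also $|\hat p_k-p_k|\le4\eta\varepsilon$ on $\mathcal K$. With $m=1+|I|/\varepsilon$, the survey has error probability at most $C_\eta m\beta$ and expected sample size at most $C_\eta m\varepsilon^{-2}\log(|\mathcal K|/\beta)$.

Survey the whole ladder with $\eta=1/50$, $I=[0,1]$ and $\beta=(\varepsilon\gamma)^2$, and apply (A.4). This gives the fallback of Section 3 and the upper bound in (2.4).

### 4.3 Proof of Theorems 2.1(b) and 2.2(a)

To prove validity, let $p\in\mathcal P$ and condition on the pilot. If $|\tilde p-p|\le\varepsilon'$ at all knots, monotonicity gives $\|\tilde p-p\|_\infty\le\varepsilon$, and the estimate of step 2 is accurate. Otherwise fix one block containing a knot at which this bound fails. By Lemma 3.1, the probability that this block ever passes is at most $\sum_{k\ge1}e^{-\Lambda-k-1}\le\gamma/2$. The fallback adds at most $\gamma/2$.

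Now let $p$ be smooth, with Hölder exponent $\sigma>0$. The pilot uses $O(\varepsilon^{-3}/\ell)$ subjects. By Hoeffding's inequality each proportion has error at most $\varepsilon/(2\ell)$ with probability at least $1-2\varepsilon^2$. The interpolation error is $O((\varepsilon\ell^4)^{1+\sigma})$. Thus, for small $\varepsilon$,
$$P(\|\tilde p-p\|_\infty>\varepsilon/\ell)\le\varepsilon .$$

Condition on a pilot with error at most $\varepsilon/\ell\le\eta\varepsilon$, and ignore the cap in step 3 for the moment. The sample sizes of the blocks are then independent, and a block reaches its $k$th attempt with probability at most $\eta^{k-1}$. We have $\sum_k\eta^{k-1}(\Lambda+k+1)\le(1+C\eta)\Lambda$. The levels $\tau$ of the blocks are spaced $B\varepsilon$ apart, except possibly the last. By Lemma 3.1 and a Riemann sum, the total sample size of step 2 has mean at most
$$\{\Gamma(p)+C\eta\}\Lambda/\varepsilon^3.\tag{A.6}$$
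Its variance is at most $C_\eta\Lambda^2/\varepsilon^5$.

Take $\eta$ so small that the factor in braces is at most $3/2$. By Chebyshev's inequality the cap is exceeded with probability at most $C_\eta\varepsilon$. A bad pilot and the fallback therefore contribute at most
$$C_\eta\varepsilon^{-2}\{\Lambda+\log(1/(\delta\gamma))\}=o(\Lambda/\varepsilon^3)$$
to $E_pN$. Together with (A.6) this proves both assertions. The event $\|\tilde p-p\|_\infty\le\varepsilon/\ell$ does not involve $\eta$, and on it all bounds are uniform in $p$. Hence the speed at which $\eta\to0$ can be chosen independently of $p$. $\square$

### 4.4 Proof of the upper bounds in (2.5)

Put $\beta=(\varepsilon\gamma)^2$. In both cases the estimate is given by (A.4).

*The case $\Lambda_2=o(\Lambda_1)$.* Let $L=\lceil\eta/\varepsilon\rceil$ and $\tau_l=lB\varepsilon$. For $1\le l<L$ apply Lemma 4.1 to the doses $0,t_1,\dots,t_M,1$, with $\tau=\tau_l$, $a=\varepsilon$, and $1/50$ in place of $\eta$. As $\log M\le2\Lambda_1$, this takes at most $C\eta\Lambda_1/\varepsilon^3$ subjects on average.

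Let $i_l$ be the returned indices, $i_0=1$ and $i_L=M+1$. If no search errs, the $i_l$ are nondecreasing, and the values of $p$ on $\mathcal K_l=\{t_k:i_l\le k<i_{l+1}\}$ lie in $[\tau_l-\varepsilon,\tau_l+(B+1)\varepsilon]\cap[0,1]$. If the $i_l$ are not nondecreasing, stop with an arbitrary estimate.

Survey each nonempty $\mathcal K_l$ with this interval and with parameter $1/\Lambda_1$. By Jensen's inequality, the expected total cost is at most
$$C_\eta\varepsilon^{-2}L\{\log(1+M/L)+\log\Lambda_1\}=o(\Lambda_1/\varepsilon^3).$$
Each survey has at most $3B^2$ knots. Check their values with parameter $\Lambda_1$. Since $\int_0^16v=1$, all checks together use at most $(1+C\eta)\Lambda_1/\varepsilon^3$ subjects.

Accept the survey of $\mathcal K_l$ if the check passes and (A.5) holds. Otherwise replace it by a new survey with parameter $\beta$. For each block this happens with probability $o(1)$, uniformly in $l$ and $p$, and then costs at most $C_\eta\Lambda_1/\varepsilon^2$ on average. Hence $\sup_pE_pN\le(1+C\eta)\Lambda_1/\varepsilon^3$.

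If (A.5) holds and the errors at the knots are at most $\varepsilon'$, then the errors on $\mathcal K_l$ are at most $\varepsilon$. By Lemma 3.1 the total error probability is therefore at most $Le^{-\Lambda_1}+C_\eta\beta/\varepsilon\le\gamma$.

*The case $\Lambda_1=o(\Lambda_2)$.* Here $\log M\sim\Lambda_2$. Let $R=B^2$ and $b=\lceil M^{1/R}\rceil$. Start with the knots $t_1$ and $t_M$. Whenever $t_k$ becomes a knot, compute an estimate $y_k$ which is within $\eta\varepsilon$ of $p_k$ with probability at least $1-\beta$.

An interval between consecutive knots $t_k<t_{k'}$ is *active* if $k'-k\ge2$ and $y_{k'}-y_k>2(1-\eta)\varepsilon$. Divide an active interval into at most $b$ gaps of at most $\lceil(k'-k)/b\rceil$ ladder steps each. Apply Lemma 4.1 with $\tau=(y_k+y_{k'})/2$ and $a=(1-4\eta)\varepsilon$, and make the ends of the returned gap knots. This creates a middle child and at most two side children.

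Continue until no interval is active. Put $\hat p_k=y_k$ at the knots, and use the average of the two neighbouring knot values elsewhere. If no error has occurred, all $\hat p_k$ are within $\varepsilon$ of $p_k$.

Since $\Lambda_1=o(\log b)$, the expected cost of processing one interval is at most
$$\{2v(\tau)+C\eta\}\varepsilon^{-2}\log b.\tag{A.7}$$
We bound the sum of these charges when no error occurs. An active interval then has true rise $J=p_{k'}-p_k\ge2(1-2\eta)\varepsilon$. A side child has rise $J'\le J/2+(1-3\eta)\varepsilon$. With $J_*=2(1-3\eta)\varepsilon$ this means
$$J-J_*\ge2\eta\varepsilon,\qquad J'-J_*\le(J-J_*)/2 .$$

Fix a level $\alpha$. The processed intervals with $p_k<\alpha<p_{k'}$ form a chain of successive children. After $R$ passages to a middle child only one ladder step remains. Hence at most $R$ members of the chain are last or are followed by their middle child. From each of the other members to the next, $J-J_*$ is at least halved. The chain therefore has at most $R+\log_2(1/(\eta\varepsilon))$ members, and
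$$\sum_{\text{chain}}\frac1J\le\frac R{2(1-2\eta)\varepsilon}+\frac1{\eta\varepsilon}\le\frac{(1+C\eta)R}{2\varepsilon}.$$
For each member $v(\tau)\le v(\alpha)+J$. Summing over all processed intervals, we obtain
$$\sum\{2v(\tau)+C\eta\}=\int_0^1\sum_{\text{chain}}\frac{2v(\tau)+C\eta}J\,d\alpha\le\Big(\frac16+C\eta\Big)\frac R\varepsilon .$$
As $R\log b\sim\Lambda_2$, the charges (A.7) sum to at most $(\frac16+C\eta)\Lambda_2/\varepsilon^3$.

Each charge is known before its search begins. Stop with an arbitrary estimate if the next charge would exceed this budget. The budget then bounds $E_pN$ whether or not errors occur, apart from the negligible cost of the first two knots. It permits at most $C_\eta/\varepsilon$ searches, so the error probability is at most $C_\eta\beta/\varepsilon\le\gamma$. $\square$

### 4.5 Proof of Lemma 2.4

Let $F(t)=\mu([0,t])-\rho t$. On $[0,2]$ we have $F\ge-2\rho$. On $[B-2,B]$ we have $F\le\mu([0,B])-\rho(B-2)<-2\rho$. Choose $c$ strictly between these two bounds. Then $H(t)=\int_0^t\{F(u)-c\}du$ attains its maximum over $[0,B]$ at some $s\in[2,B-2]$.

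The one-sided derivatives give $F(s-)\ge c\ge F(s)$. Since $F$ has only upward jumps, $F(s-)=F(s)=c$. Consequently, for $0\le r\le2$ and the corresponding choice of $D$,
$$0\ge H(s\pm r)-H(s)=\int_D(r-|y-s|)\,d\mu(y)-\rho r^2/2 .$$
This is the case $k=1$. Integration with respect to $r$ gives the case $k=2$. $\square$

### 4.6 Local alternatives

Fix $p\in\mathcal P$ and let $\tau_l=lB\varepsilon$ and $I_l=[\tau_l,\tau_{l+1})$. Let $\mathcal T_l$ be the set of multiples of $\eta\varepsilon$ in $[\tau_l+2\varepsilon,\tau_{l+1}-2\varepsilon]$. Block $l$ is *regular* if $I_l\subset[\eta,1-\eta]$ and for each $t\in\mathcal T_l$ there is a dose $\xi_t\in[2\delta,1-2\delta]$ with $|p(\xi_t\pm2\delta)-t|\le\eta\varepsilon$.

Suppose $0<x<1$, $0<p'(x)<\infty$ and $\alpha=p(x)\in(\eta,1-\eta)$. Since $\delta=o(\varepsilon)$, the block containing $\alpha$ is eventually regular, with $\xi_t=x+(t-\alpha)/p'(x)$. The function $p$ is injective on the set of these $x$. Fatou's lemma and the area formula give
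$$\liminf\sum_{l\text{ regular}}6v(\tau_l)B\varepsilon\ge\Gamma(p)-C\eta.\tag{A.8}$$

For a regular block let $\mathcal Q_l\subset\mathcal P$ consist of the curves $q_t^\pm$, $t\in\mathcal T_l$, defined by
$$q_t^+=\max\{p,t+(1+\eta)\varepsilon\}\ \text{ on }[\xi_t-2\delta,1],\qquad q_t^-=\min\{p,t-(1+\eta)\varepsilon\}\ \text{ on }[0,\xi_t+2\delta],$$
and $q_t^\pm=p$ elsewhere. They differ from $p$ only on $p^{-1}(I_l)$, where their values remain in $I_l$. Also $|\mathcal Q_l|\le2B^2$.

Say that $q_t^+$ is *missed* if $\widehat{\mathrm{ED}}_t\ge\xi_t$, and that $q_t^-$ is missed if $\widehat{\mathrm{ED}}_t\le\xi_t$. At least one of the two is always missed. If $q$ is missed, the estimate is inaccurate for every curve in $\mathcal P$ which equals $q$ on $p^{-1}(I_l)$. Indeed, such a curve has $\mathrm{ED}_{t+\varepsilon}\le\xi_t-2\delta$ in the first case and $\mathrm{ED}_{t-\varepsilon}\ge\xi_t+2\delta$ in the second.

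Let $N_l$ be the number of subjects with $p(x_i)\in I_l$, and let $L_q$ be the likelihood ratio of $q$ to $p$ computed from these subjects.

**Lemma 4.2.** *Let block $l$ be regular, $\Lambda\ge1$, and*
$$m_l=6(1-25\eta)v(\tau_l)(B-5)\Lambda/\varepsilon^2 .$$
*Let the data come from any procedure and any curve equal to $p$ on $p^{-1}(I_l)$. Outside an event of probability at most $C_\eta/\Lambda$, the inequality $N_l\le m_l$ implies that some missed $q\in\mathcal Q_l$ has $L_q\ge e^{-(1-\eta)\Lambda}$.*

*Proof.* Let $\mu$ put unit mass at $y=(p(x_i)-\tau_l)/\varepsilon$ for each subject of the block. If $N_l\le m_l$, Lemma 2.4 applies with $\rho=m_l/(B-5)$ and yields a point $s$. Choose $t\in\mathcal T_l$ within $\eta\varepsilon$ of $\tau_l+s\varepsilon$.

At a subject with rescaled level $y$, the difference $(q_t^+-p)/\varepsilon$ vanishes if $y<s-2\eta$. Otherwise it is at most $\min\{1+2\eta,(s+1+2\eta-y)_+\}$. Lemma 2.4 with $k=1$ and $r=4\eta$ gives $\mu([s-2\eta,s])\le4\rho\eta$. With $k=2$ and $r=1+2\eta$ we therefore obtain
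$$\varepsilon^{-2}\sum_{i\le N}(q_t^+-p)^2(x_i)\le\frac\rho3(1+2\eta)^3+4\rho\eta(1+2\eta)^2\le\frac\rho3(1+20\eta).$$
The same bound holds for $q_t^-$. For $y,y'\in I_l$ we have $\mathrm{KL}(y,y')\le(1+\eta)(y-y')^2/(2v(\tau_l))$. Hence both curves $q=q_t^\pm$ satisfy
$$D_q:=\sum_{i\le N}\mathrm{KL}(p(x_i),q(x_i))\le(1+\eta)(1+20\eta)(1-25\eta)\Lambda\le(1-2\eta)\Lambda .$$

For each fixed $q\in\mathcal Q_l$, the quantity $\log L_q+D_q$ is a martingale evaluated at time $N$. Its increments are bounded by $C_\eta\varepsilon$ and vanish outside the block. Up to the $\lfloor m_l\rfloor$th visit to the block its variance is at most $C_\eta\Lambda$. By Kolmogorov's inequality, all these martingales stay above $-\eta\Lambda$ during the first $\lfloor m_l\rfloor$ visits, except with probability $C_\eta/\Lambda$. One of $q_t^\pm$ is missed, and the assertion follows. $\square$

### 4.7 Proof of the lower bounds

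*Theorem 2.1(a).* Take $\Lambda=\log(1/\gamma)$. For $q\in\mathcal Q_l$, a change of measure and validity give
$$P_p\big(q\text{ missed},\ L_q\ge e^{-(1-\eta)\Lambda}\big)\le e^{(1-\eta)\Lambda}P_q(q\text{ missed})\le\gamma^\eta .$$
By Lemma 4.2, $P_p(N_l\le m_l)\to0$ uniformly over the regular blocks. Thus $E_pN\ge(1+o(1))\sum m_l$, and (A.8) yields (2.3). $\square$

*The term $\Lambda_1$ in (2.4).* Take $p(x)=x$ and $\Lambda=\Lambda_1$. Define a prior on $\mathcal P$ by treating the regular blocks independently. On $p^{-1}(I_l)$ keep $p$ with probability $1-\eta$, and otherwise use a uniformly chosen member of $\mathcal Q_l$.

The likelihood factorizes over the blocks, also under a sequential design. Hence the blocks are independent under the posterior, and $q\in\mathcal Q_l$ has posterior probability
$$\frac{\eta L_q}{|\mathcal Q_l|\,\bar L_l},\qquad\bar L_l=1-\eta+\frac\eta{|\mathcal Q_l|}\sum_{q'\in\mathcal Q_l}L_{q'} .$$
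Let $r_l$ be the posterior probability that block $l$ carries a missed curve. Validity implies
$$\gamma\ge E\Big[1-\prod_l(1-r_l)\Big]\ge\frac12E\min\Big\{1,\sum_lr_l\Big\}.$$
Let $Z$ count the blocks with $r_l\ge e^{-(1-\eta/2)\Lambda}=\varepsilon\gamma e^{\eta\Lambda/2}$. Since $\varepsilon Z\le1$, it follows that
$$\varepsilon EZ\le2\max\{\gamma,e^{-\eta\Lambda/2}\}\to0 .$$

Given that block $l$ is unmodified, $E\bar L_l\le1$, so that $\bar L_l\le\Lambda$ with probability at least $1-1/\Lambda$. By Lemma 4.2, outside an event of conditional probability $o(1)$, the inequality $N_l\le m_l$ forces block $l$ to be counted in $Z$. Therefore
$$\sum_lP(l\text{ unmodified},\ N_l\le m_l)=o(1/\varepsilon).$$
Since $m_l\le C_\eta\Lambda/\varepsilon^2$, the prior mean of the expected sample size is at least
$$(1-\eta)\sum_lm_l-o(\Lambda/\varepsilon^3)\ge(1-C\eta)\Lambda_1/\varepsilon^3.\qquad\square$$

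*The term $\Lambda_2/6$ in (2.4).* Put $J=2(1+\eta)\varepsilon$, $K=\lfloor1/J\rfloor$ and $b=\lfloor1/(3K\delta)\rfloor$, so that $\log b\sim\Lambda_2$. Consider staircases which jump from $(l-1)J$ to $lJ$ at a point $\theta_l\in[(l-1)/K,l/K)$, for $l=1,\dots,K$. Let the $\theta_l$ be independent, each uniform on $b$ points with spacing $3\delta$. For $\alpha_l=(l-\frac12)J$ we have $\mathrm{ED}_{\alpha_l\pm\varepsilon}=\theta_l$. An accurate estimate therefore identifies $\theta_l$.

Fix $l$ with $\alpha_l\in[\eta,1-\eta]$ and condition on the other jumps. As a reference take the curve which equals $\alpha_l$ on the $l$th dose interval and is unchanged elsewhere. Each of the $N_l'$ subjects in this interval contributes at most $(1+\eta)J^2/(8v(\alpha_l))$ to the Kullback–Leibler distance from the reference. The other subjects contribute nothing. The average of this distance over $\theta_l$ bounds the mutual information, so Fano's inequality gives
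$$\frac{(1+\eta)J^2}{8v(\alpha_l)}\,EN_l'\ge(1-\gamma)\log b-\log2 .$$
Summing over $l$ and using $\int_0^1v=\frac16$, we obtain $EN\ge(\frac16-C\eta)\Lambda_2/\varepsilon^3$. This completes the proof of Theorem 2.3. $\square$

*Theorem 2.2(b).* By (A.8), for a small fixed $\eta$ there are $K\ge c_1/\varepsilon$ regular blocks, with $c_1>0$. In each take $t=\tau_l+2\varepsilon$, and let $q_l=\max\{p,t+4\varepsilon\}$ on $[\xi_t-2\delta,1]$ and $q_l=p$ elsewhere. Then $q_l$ differs from $p$ only on $p^{-1}(I_l)$, and by at most $5\varepsilon$.

No estimate is accurate for both $p$ and $q_l$, as (2.1) with $\alpha=t+2\varepsilon$ shows. The data processing inequality gives $C_\eta\varepsilon^2E_pN_l\ge\mathrm{KL}(\frac34,\frac14)$. Summation proves the first assertion.

For the second we use the usual mixture argument [cf. Dümbgen (2003)]. Let $n=\lfloor c_2\varepsilon^{-3}\log(1/\varepsilon)\rfloor$ and condition on the doses. Let $L_l$ be the likelihood ratio of $q_l$ to $p$ for the first $n$ responses, whether or not the procedure uses them all. Under $p$ the $L_l$ are independent with mean one.

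At least $K/2$ blocks contain at most $2n/K$ of the first $n$ doses. For these blocks
$$E_pL_l^2\le\exp(C_\eta\varepsilon^2n/K)\le\varepsilon^{-1/2}$$
if $c_2$ is small. The average $\tilde L$ of their likelihood ratios thus tends to one in quadratic mean, uniformly in the doses.

Let $A$ be the event that $N\le n$ and the estimate is accurate for $p$. Unconditionally,
$$\gamma\ge\frac1K\sum_lP_{q_l}(A)\ge\frac12E_p[\tilde LI_A]=\frac12P_p(A)+o(1).$$
Hence $P_p(N\le n)\le3\gamma+o(1)$, and $E_pN\ge n/5$ for small $\varepsilon$. $\square$
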